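# Online Statistical Inference with Unknown Rates and Limits via Self-Calibrated Random Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for online learning algorithms usually rest on a known convergence rate and a known limit law. Both can be lost under heavy-tailed noise, long memory, a dominant bias, or a mistuned stepsize. The general remedies rerun the algorithm on blocks or on independent copies of the data. We show that one run is enough. Our procedure, *self-calibrated random scaling*, cancels the unknown rate by self-normalization and learns the critical value along the trajectory, separately for each candidate value of the target. If the self-normalized error has any scaling limit, possibly biased, non-Gaussian or non-ergodic, then the confidence sets are asymptotically valid. If the error also has an unknown polynomial rate, then along a set of sample sizes of logarithmic density one the coverage is asymptotically exact and the sets shrink at that rate. We prove that no procedure can avoid exceptional sample sizes in this generality, and that a logarithmic moment condition removes them. For ergodic limits, under a further logarithmic moment, the radius can be brought arbitrarily close to that of an oracle who knows the rate and the limit law. The procedure applies in any metric space and stores $O(\log n)$ iterates.

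## 1 Introduction

We study the following inference problem. An online algorithm produces estimates $\hat\theta_1,\hat\theta_2,\dots$ of a target $\theta^\star$ in a metric space $(\Theta,\rho)$, with error of order $b_n$. From the estimates of this one run, we want sets $\mathcal C_n$ such that

$$\liminf_{n\to\infty}P(\theta^\star\in\mathcal C_n)\ge1-\alpha\qquad\text{and}\qquad\operatorname{diam}(\mathcal C_n)=O_p(b_n),\tag{1}$$

although neither the rate $b_n$ nor the limit law is known. The restriction to one run matters when training is expensive, when the data are discarded after use, or when the algorithm collects its own data.

When the partial sums of the iterates have a Brownian limit, *random scaling* solves the problem (Kiefer et al., 2000; Shao, 2010; Lee et al., 2022). For a real target and an averaged iterate $\hat\theta_n$,

$$\frac{\hat\theta_n-\theta^\star}{\{n^{-3}\sum_{i\le n}i^2(\hat\theta_i-\hat\theta_n)^2\}^{1/2}}\ \xrightarrow{d}\ \frac{W(1)}{\{\int_0^1(W(r)-rW(1))^2dr\}^{1/2}},\tag{2}$$

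where $W$ is a Brownian motion. The two-sided 95% critical value is $6.747$ (Abadir and Paruolo, 1997). The ratio in (2) cancels the rate in many other settings, but the critical value does not carry over. Infinite-variance gradients give stable limits, and long-memory data give fractional ones. If the error is a pure bias $n^{-1/3}$, the ratio tends to $\sqrt{84}>6.747$, and the coverage tends to zero.

The standard response is replication. Subsampling handles unknown limits and rates (Politis and Romano, 1994; Bertail et al., 1999), including some long-memory series (Bai et al., 2016). Recently, Blanchet et al. (2026a) combined it with self-normalization for stochastic gradient descent (SGD) with infinite variance, and Blanchet et al. (2026b) extended it to sequential stopping. Subsampling recomputes the estimator on blocks of data, which must behave like weakly dependent copies of the experiment. The HulC (Kuchibhotla et al., 2024; Carter and Kuchibhotla, 2025) needs several independent runs and control of the median bias. To our knowledge, it has remained open whether the mere existence of a scaling limit permits (1) from one run.

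We settle this question. We keep a statistic such as (2) and adjust its critical value at geometrically spaced times, raising it after a miss and lowering it otherwise. The misses are never observed, because $\theta^\star$ is unknown. We therefore perform the adjustment for every candidate target, and keep the candidates that pass their own current test. The resulting sets have four properties.

**(i)** They are asymptotically valid for every scaling limit. No independence, mixing, ergodicity, moment or continuity condition is imposed (Theorem 3.4).

**(ii)** Outside a set of sample sizes of logarithmic density zero, their coverage tends to exactly $1-\alpha$ and their diameter is $O_p(b_n)$. Under a logarithmic moment condition there are no exceptions (Theorem 4.1).

**(iii)** The exceptions are unavoidable. No procedure satisfies both parts of (1) along all sample sizes for all runs with a scaling limit, even if it is told the rate (Theorem 4.2).

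**(iv)** For ergodic limits with a logarithmic moment, their radius can be made arbitrarily close to the oracle radius, which no procedure attains exactly (Corollary 4.4 and Proposition 4.5).

**Related work on calibration along a path.** Our update is an implicit version (Kulis and Bartlett, 2010) of quantile tracking in online conformal prediction (Gibbs and Candès, 2021; Angelopoulos et al., 2023). The telescoping identity in Lemma A.1 comes from that literature, and testing every candidate resembles full conformal prediction (Vovk et al., 2005). Online conformal prediction observes each label, and its assumption-free guarantee is a time average. We observe no label and need coverage at a given time. For that step we use the monotone backward construction that Loynes (1962) introduced for queues.

A second line of work uses logarithmic time, in which self-similar processes become stationary (Lamperti, 1962). Almost sure central limit theorems (Brosamler, 1988; Schatte, 1988) have been used to estimate quantiles from one sequence of statistics (Denker and Tabacu, 2014). That approach relies on a law of large numbers along the path, which fails for non-ergodic limits. McElroy and Politis (2007) estimate rates from nested samples, and Fischer and Glynn (2026) study the fraction of time that a Gaussian interval covers.

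### 1.1 Organization and notation

Section 2 describes the procedure. Section 3 proves validity, Section 4 treats size and optimality, and Section 5 gives applications. Section 6 concludes, and the appendices contain the proofs.

A *run* is the joint law of the estimates and the target. The target may be random, as when SGD selects one of several minima. We write $u_+=\max\{u,0\}$, and $B(x,r)$ for a closed ball. A set $\mathcal K\subset\mathbb N$ has *density one* if $|\mathcal K\cap[0,K)|/K\to1$. Probabilities involving suprema over $\Theta$ are outer probabilities where necessary.

## 2 Self-Calibrated Random Scaling

Fix a level $\alpha\in(0,1)$, a calibration stepsize $\eta>0$, and an initial value $c_0\ge0$. Fix also a continuous, strictly increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(t)/\log t\to\infty$. Examples are $\psi(t)=t$ and $\psi(t)=\log^2(1+t)$.

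**• Step 1: Record checkpoints.** Choose integers $n_0<n_1<\cdots$ with $n_{k+1}/n_k\to\lambda\in(1,\infty)$. At time $n_k$, store $x_k=\hat\theta_{n_k}$ and a normalizer $S_k>0$ computed from the trajectory. Two choices are

$$S_k=\Big\{n_k^{-3}\sum_{i\le n_k}i^2\rho(\hat\theta_i,x_k)^2\Big\}^{1/2}\qquad\text{and}\qquad S_k=\rho(x_{k-1},x_k).\tag{3}$$

A value that is zero or undefined is replaced by one.

**• Step 2: Calibrate each candidate.** For $\vartheta\in\Theta$, define the scores $Y_k(\vartheta)=\psi(\rho(x_k,\vartheta)/S_k)$. Starting from $c_0(\vartheta)=c_0$, set

$$c_{k+1}(\vartheta)=c_k(\vartheta)+\eta\big\{\phi\big(Y_k(\vartheta)-c_k(\vartheta)\big)-\alpha\big\},\qquad\phi(u)=\min\{1,u_+/\eta\}.\tag{4}$$

**• Step 3: Invert the current test.** Let $U$ be uniform on $[0,1]$ and independent of the run. For $n_k\le n<n_{k+1}$, report

$$C_k=\{\vartheta:\ Y_k(\vartheta)\le c_k(\vartheta)+\eta U\}.\tag{5}$$

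Setting $U=1$ gives a non-randomized set $C_k^+\supset C_k$, which contains $x_k$. All our size bounds hold for $C_k^+$, so randomization is needed only for exactness.

**Remark 2.1.** The procedure stores $O(\log n)$ checkpoints, and a membership query costs $O(\log n)$ distance evaluations. The set need not be a ball, but the smallest ball about $x_k$ that contains it inherits the validity and size guarantees. A wrong candidate is eventually rejected because its score grows superlinearly in $k$, while its critical value grows by at most $\eta$ per step.

## 3 Asymptotic Validity of Self-Calibrated Random Scaling

### 3.1 Assumptions and preliminary results

Write $T_k=\rho(x_k,\theta^\star)/S_k$, $Y_k=\psi(T_k)$ and $c_k=c_k(\theta^\star)$. Given the trajectory and the target, the probability that $\theta^\star\notin C_k$ is

$$p_k=\phi(Y_k-c_k).$$

We say that a random sequence $(V_k)$ *converges locally* if, for every fixed $m$, the vector $(V_k,\dots,V_{k+m})$ converges in distribution as $k\to\infty$. The limit laws are consistent and shift invariant, so they define a stationary sequence $(V_i^*)_{i\in\mathbb Z}$.

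**Assumption 3.1.** The sequence $(T_k)$ converges locally in $[0,\infty)$.

This says that the self-normalized errors at proportional sample sizes have some joint limit. It is the only assumption needed for validity. To discuss size, we also need a rate.

**Assumption 3.2.** There are positive, possibly random, numbers $a_k$ with $\limsup_k a_{k+1}/a_k<1$ almost surely, such that $(T_k,A_k)$ converges locally in $[0,\infty)\times(0,\infty)$, where $A_k=a_k/S_k$.

Typically $a_k=b_{n_k}$, where $b_n$ is regularly varying with a negative index. The procedure is given neither $a_k$ nor the limit. Proposition 5.1 derives Assumption 3.2 from an arbitrary functional limit theorem.

Our first result holds for each individual trajectory.

**Theorem 3.3.** For every trajectory, every target, and all $K\ge1$ and $M\ge c_0$,

$$\Big|\frac1K\sum_{k<K}p_k-\alpha\Big|\le\frac{M+\eta}{\eta K}+\frac{\#\{k<K:Y_k>M\}}{K}.$$

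In particular, if $Y_k=o(k)$, the average miscoverage over the checkpoints tends to $\alpha$.

### 3.2 Coverage at a given sample size

An average over checkpoints says nothing about the set that is actually reported. The next theorem supplies this guarantee.

**Theorem 3.4.** (a) Under Assumption 3.1,

$$\liminf_{k\to\infty}P(\theta^\star\in C_k)\ge1-\alpha.$$

(b) Let $1\le m\le k$. Suppose $(Y_{k-m},\dots,Y_k)$ can be coupled with consecutive terms of a nonnegative stationary sequence $Y^*$ so that, with probability at least $1-\delta$, all coordinates differ by at most $\delta$. Then, for every $M\ge0$,

$$P(\theta^\star\notin C_k)\le\alpha+P(Y_0^*>M)+\frac{M+\eta}{\eta m}+\Big(1+\frac2\eta\Big)\delta.$$

The theorem holds for every fixed $\eta$, and the critical value need not converge. This is what allows non-ergodic limits, whose law cannot in general be estimated from one path.

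## 4 Size and Optimality of the Confidence Sets

**Theorem 4.1.** Under Assumption 3.2, there is a deterministic set $\mathcal K=\mathcal K_\eta$ of density one such that, as $k\to\infty$ in $\mathcal K$,

$$P(\theta^\star\in C_k)\to1-\alpha\qquad\text{and}\qquad\operatorname{diam}(C_k^+)=O_p(a_k).$$

One can take $\mathcal K=\mathbb N$ if, for some $\epsilon>0$,

$$\sup_kE\big[\psi(T_k+A_k)^{1+\epsilon}\big]<\infty.\tag{6}$$

The sample sizes that correspond to $\mathcal K$ have logarithmic density one. For $\psi(t)=\log^2(1+t)$, condition (6) asks for slightly more than two moments of a logarithm.

Without (6), the sets remain asymptotically valid at the exceptional checkpoints but may be too large there. Every valid procedure has this defect.

**Theorem 4.2.** Let $\alpha<1/3$, $\Theta=\mathbb R$ and $S_k=a_k=2^{-k}$. Let $D_k$ be any sets computed from $x_0,\dots,x_k$ and independent randomization. Suppose $\liminf_kP(\theta^\star\in D_k)\ge1-\alpha$ for every run satisfying Assumption 3.2. Then, for one such run, $\operatorname{diam}(D_k)/a_k$ is not bounded in probability.

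The target in the counterexample is random. For a translation-equivariant procedure, it can be shifted to zero.

We next examine the constant in the radius. Define the effective critical value

$$\hat q_k=\sup\{\rho(x_k,\vartheta)/S_k:\vartheta\in C_k^+\}.$$

Let $\mathcal I$ be the invariant $\sigma$-field of $(T^*,A^*)$, and let

$$Q=\inf\{t:P(T_0^*>t\mid\mathcal I)<\alpha\}.$$

For an ergodic limit, $Q$ is the constant critical value that one would use if the limit law were known.

**Theorem 4.3.** Under Assumption 3.2, for every $t>0$,

$$\limsup_{\eta\downarrow0}\ \limsup_{k\in\mathcal K_\eta}P(\hat q_k>t)\le P(Q\ge t).$$

Averaging the normalizer also removes the cost of self-normalization. Let $Z=T_0^*/A_0^*$, which is the limit in law of $\rho(x_k,\theta^\star)/a_k$, and let $q=\inf\{z:P(Z>z)<\alpha\}$. An oracle would use the radius $qa_k$. In the Gaussian case this gives the Wald interval with the true variance.

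**Corollary 4.4.** Suppose Assumption 3.2 holds with deterministic $a_k$, and $a_{k+1}/a_k$ has a limit in $(0,1)$. Suppose also that $(T^*,A^*)$ is ergodic and $E|\log A_0^*|<\infty$. For every $\epsilon>0$, there are $w$ and $\eta$ such that the procedure with normalizer $S_k^{(w)}=(S_k\cdots S_{k-w+1})^{1/w}$ satisfies

$$\limsup_{k\in\mathcal K}P\big(C_k^+\not\subset B(x_k,(q+\epsilon)a_k)\big)\le\epsilon.$$

The required $w$ and $\eta$ depend on the run, but validity holds for every choice. The loss $\epsilon$ cannot be removed, for a reason similar to the fragility of long-run variance estimators shown by Müller (2007).

**Proposition 4.5.** Let $x_k=\theta^\star+a_k\xi_k$, where the $\xi_k$ are independent standard Gaussian variables. No sets $D_k$ computed from $x_0,\dots,x_k$ satisfy both $\liminf_kP(\theta^\star\in D_k)\ge1-\alpha$ and $\sup_{\vartheta\in D_k}|\vartheta-x_k|\le(q+o_p(1))a_k$ for all deterministic sequences with $a_{k+1}/a_k\to1/2$.

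## 5 Applications to Stochastic Approximation

Throughout this section, $b_n$ is regularly varying with index $-H<0$ and $a_k=b_{n_k}$. The symbol $\Rightarrow$ denotes weak convergence in $D[0,1]$ under the $M_1$ topology, which is implied by convergence under the uniform or $J_1$ topology.

**Proposition 5.1.** Let $\Theta=\mathbb R$, and suppose

$$X_n(r):=\frac{\lfloor nr\rfloor(\hat\theta_{\lfloor nr\rfloor}-\theta^\star)}{nb_n}\Rightarrow X(r),\qquad P(X(1)=0)=0.$$

Then Assumption 3.2 holds for the first normalizer in (3).

Thus any such functional limit theorem yields confidence sets, and its limit need not be identified. We illustrate this with averaged SGD on a quadratic objective.

**Corollary 5.2.** Let $\Lambda$ be a positive definite $d\times d$ matrix, and let $\gamma_n=\gamma n^{-\beta}$ with $\gamma>0$ and $\beta\in(0,1)$. From a fixed $u_0$, run

$$u_n=u_{n-1}-\gamma_n\{\Lambda(u_{n-1}-u^\star)-\xi_n\}.$$

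Suppose $H<1$ and $(nb_n)^{-1}\sum_{i\le nr}\xi_i\Rightarrow X(r)$. Fix $v\in\mathbb R^d$ with $P(v^\top\Lambda^{-1}X(1)=0)=0$. Then Assumption 3.2 holds for $\hat\theta_n=n^{-1}\sum_{i<n}v^\top u_i$, $\theta^\star=v^\top u^\star$, and the first normalizer in (3).

For instance, in one dimension the noise may be centered and i.i.d. in the domain of attraction of a $\nu$-stable law with $1<\nu\le2$, so that $H=1-1/\nu$. It may also be fractional Gaussian noise with Hurst index $1-H$ (Whitt, 2002, Chapter 4). A deterministic bias $cb_n$ may be added to $\xi_n$ in either case. The same procedure, with the same tuning, is valid in all these cases.

The last example concerns the stepsize $1/n$, whose rate depends on the unknown curvature.

**Proposition 5.3.** Let $\xi_n$ be i.i.d. nondegenerate symmetric $\nu$-stable variables with $1<\nu\le2$. Let $0<\mu\le n^\circ<n_0$. From a fixed $\hat\theta_{n^\circ}$, run

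$$\hat\theta_n=\hat\theta_{n-1}-n^{-1}\{\mu(\hat\theta_{n-1}-\theta^\star)-\xi_n\},\qquad n>n^\circ.$$

With the second normalizer in (3) and $\psi(t)=\log^2(1+t)$, Assumption 3.2 and (6) hold with

$$b_n\asymp\begin{cases}n^{-(1-1/\nu)},&\mu>1-1/\nu,\\ n^{-\mu}(\log n)^{1/\nu},&\mu=1-1/\nu,\\ n^{-\mu},&\mu<1-1/\nu.\end{cases}$$

In all three regimes, the sets therefore have exact asymptotic coverage and the correct order of size along all sample sizes.

## 6 Conclusion and Future Work

We showed that one run of an online algorithm supports valid inference whenever its self-normalized error has a scaling limit. The sets adapt to the unknown rate outside an exceptional set of sample sizes, and no procedure can avoid such exceptions.

Our asymptotic guarantees concern each fixed run and are not uniform over all runs. The bound in Theorem 3.4(b) improves with the number of checkpoints, which is only of order $\log n$, so calibration can be slow. We have not evaluated the procedure numerically. Natural next questions are the optimal rate of the coverage error and validity at data-dependent stopping times.

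## Appendix A: Preparation Lemmas

The update (4) can be written as $c_{k+1}=F(c_k,Y_k)$, where

$$F(c,y)=\min\{\max\{c,y\},\,c+\eta\}-\eta\alpha.$$

The map $F$ is continuous and nondecreasing in both arguments. It satisfies $F(c+s,y+s)=F(c,y)+s$, and $F(c,y)-c\in[-\eta\alpha,\eta(1-\alpha)]$. Put $\underline c=-\eta\alpha$. If $c\ge\underline c$ and $y\ge0$, then $F(c,y)\ge\underline c$.

We call the sequence obtained by iterating $F$ the *tracker* of its inputs. Let $\Phi_m(c;y_1,\dots,y_m)$ be its state after $m$ steps from $c$. Then $\Phi_m$ is nondecreasing in all arguments and 1-Lipschitz in the maximum norm. The lemmas in this appendix apply to arbitrary nonnegative inputs.

**Lemma A.1.** Let $(c_k)$ track $y_k\ge0$ from $c_0\ge\underline c$, and let $p_k=\phi(y_k-c_k)$. For $M\ge\max\{c_0,0\}$, put $N_K=\#\{k<K:y_k>M\}$. Then

$$-\frac{M+\eta}\eta\le\sum_{k<K}(p_k-\alpha)\le\frac{M+\eta}\eta+N_K,\qquad\alpha\,\#\{k<K:c_k\ge M+\eta\}\le N_K.$$

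*Proof.* Let $V_k=(c_k-M)_+$, so that $V_0=0$. If $y_k\le M$, then $c_{k+1}\le M+V_k-\eta\alpha$. In every case, $c_{k+1}\le M+V_k-\eta\alpha+\eta$. Hence

$$V_{k+1}\le(V_k-\eta\alpha)_++\eta\mathbf 1\{y_k>M\}\le V_k-\eta\alpha\mathbf 1\{c_k\ge M+\eta\}+\eta\mathbf 1\{y_k>M\}.$$

Summing gives the second claim, and also $c_K\le M+\eta N_K$. The first claim follows from $\sum_{k<K}(p_k-\alpha)=(c_K-c_0)/\eta$ and $c_0,c_K\ge\underline c$. ∎

**Lemma A.2.** Let $Y^*$ be nonnegative and stationary. For $c\ge\underline c$, define

$$\Phi_m^*(c)=\Phi_m(c;Y^*_{-m},\dots,Y^*_{-1}),\qquad\pi_m(c)=E\phi(Y_0^*-\Phi_m^*(c)).$$

(a) As $m\to\infty$, $m^{-1}\sum_{i<m}\pi_i(c)\to\alpha$.

(b) The sequence $\pi_m(\underline c)$ decreases to $\alpha$. For $M\ge0$, it satisfies $\pi_m(\underline c)\le\alpha+P(Y_0^*>M)+(M+\eta)/(\eta m)$.

(c) For all $m$ and $M\ge0$, $P(\Phi_m^*(\underline c)\ge M+\eta)\le P(Y_0^*>M)/\alpha$.

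*Proof.* Track $Y_0^*,Y_1^*,\dots$ from $c$. By stationarity, $(c_i,Y_i^*)$ has the law of $(\Phi_i^*(c),Y_0^*)$. Taking expectations in Lemma A.1 gives, for $M\ge\max\{c,0\}$,

$$\Big|\frac1m\sum_{i<m}\pi_i(c)-\alpha\Big|\le\frac{M+\eta}{\eta m}+P(Y_0^*>M).$$

Letting $m\to\infty$ and then $M\to\infty$ proves (a).

Since $F(\underline c,Y^*_{-m-1})\ge\underline c$, monotonicity gives $\Phi_{m+1}^*(\underline c)\ge\Phi_m^*(\underline c)$. Thus $\pi_m(\underline c)$ is nonincreasing. It is at most the average of its predecessors and has the same limit, which proves (b).

The probability in (c) is nondecreasing in $m$. By Lemma A.1, all its Cesàro means are at most $P(Y_0^*>M)/\alpha$. Every term therefore obeys this bound. ∎

**Lemma A.3.** If $(c_k)$ tracks a nonnegative, locally convergent sequence $(Y_k)$ from $c_0\ge\underline c$, then $\limsup_kE\phi(Y_k-c_k)\le\alpha$.

*Proof.* Since $c_{k-m}\ge\underline c$, we have

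$$\phi(Y_k-c_k)\le\phi\big(Y_k-\Phi_m(\underline c;Y_{k-m},\dots,Y_{k-1})\big).\tag{A.1}$$

The right side is a bounded continuous function of $m+1$ consecutive inputs, so its expectation tends to $\pi_m(\underline c)$. Let $m\to\infty$ and apply Lemma A.2(b). ∎

## Appendix B: Proofs of Main Results

### B.1 Proofs of Theorems 3.3 and 3.4

The inequality in Theorem 3.3 is Lemma A.1. For its last assertion, take $M=\max\{c_0,Y_0,\dots,Y_{K-1}\}=o(K)$.

Theorem 3.4(a) is Lemma A.3. For (b), the right side of (A.1) lies in $[0,1]$ and is $(2/\eta)$-Lipschitz in the maximum norm. Its expectation is therefore at most $\pi_m(\underline c)+(1+2/\eta)\delta$, and Lemma A.2(b) applies. ∎

### B.2 Proof of Theorem 4.1

For $\delta\in(0,1]$, let $c_k^\delta$ track the inflated scores $Y_k^\delta=\psi(T_k+\delta A_k)$ from $c_0$. By monotonicity, $c_k\le c_k^\delta\le c_k^1$. We use two lemmas, which are proved in Appendix C.

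**Lemma B.1.** Under Assumption 3.2, there is a set $\mathcal K$ of density one such that

$$\tau(M):=\sup_{m\ge0}\ \limsup_{k\in\mathcal K}P(c^1_{k-m}>M)\to0\qquad\text{as }M\to\infty.$$

Under (6), this holds with $\mathcal K=\mathbb N$.

**Lemma B.2.** Under Assumption 3.2, there are a finite random variable $b\ge0$ and, for each $\delta\in(0,1]$, a tight sequence $B_k^\delta\ge1$, none depending on $\eta$, with the following property. If $\vartheta\in C_k^+$ and $r=\rho(x_k,\vartheta)/S_k$, then

$$\psi(r)-\eta b\log(1+r)\le c_k^\delta+\eta B_k^\delta.$$

**• Exact coverage.** On the event $\{c_{k-m}\le M\}$, we have $c_k\le\Phi_m(M;Y_{k-m},\dots,Y_{k-1})$. For every $m$ and $M\ge0$, local convergence therefore gives

$$\liminf_{k\in\mathcal K}Ep_k\ge\pi_m(M)-\tau(M).$$

By Lemma A.2(a), $\sup_m\pi_m(M)\ge\alpha$. Letting $M\to\infty$ gives $\liminf_{k\in\mathcal K}Ep_k\ge\alpha$. Theorem 3.4(a) supplies the matching upper bound.

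**• Size.** Apply Lemma B.2 with $\delta=1$. Its right side is tight along $\mathcal K$, and its left side tends to infinity almost surely as $r\to\infty$. Hence $\hat q_k=O_p(1)$ along $\mathcal K$. Since $1/A_k$ is tight,

$$\operatorname{diam}(C_k^+)\le2\hat q_ka_k/A_k=O_p(a_k).\qquad∎$$

### B.3 Proof of Theorem 4.2

We force the procedure to guard against a stalled run at a time when the run has in fact converged. The next lemma, proved in Appendix C, gives one stage of the construction. All random initial segments in this argument take finitely many values.

**Lemma B.3.** Let $g$ map finite strings of nonnegative numbers to $[0,1]$. Suppose that $\liminf_kEg(z_1,\dots,z_k)\ge1-\alpha$ for every locally convergent sequence $(z_j)$. Let $g_0<1-2\alpha$ and $N\ge1$. Then there are an integer $k$, a random string $(z_1,\dots,z_k)$, and a random index $u\in\{1,\dots,k\}$ such that:

(a) $z_j=2^{j-u}$ for $u\le j\le k$, and $Eg(z_1,\dots,z_k)\ge g_0$;

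(b) $P(k-u<N)\le1/N$;

(c) for every $j$, $P(u=j)\le1/N$ and $P(j<u,\ z_j\ne0)\le2/N$.

Fix $g_0\in(\alpha,1-2\alpha)$, and set $s_1=0$ and $x_0=0$. At stage $r\ge1$, the path is defined up to time $s_r$. Put $v_r=x_{s_r}$. Let $g(z_1,\dots,z_k)$ be the probability that $v_r\in D_{s_r+k}$ when the path is continued by

$$x_{s_r+j}=v_r+2^{-s_r-j}z_j.\tag{B.1}$$

This probability averages over the past and over the randomization of the procedure. If $(z_j)$ is independent of the past and converges locally, then (B.1) with target $v_r$ satisfies Assumption 3.2. Thus $g$ meets the hypothesis of Lemma B.3.

Apply the lemma with $N=2^r$ to obtain $k_r$, $u_r$ and a string, drawn independently of the past. Continue the path by (B.1) up to $s_{r+1}=s_r+k_r$. Then $v_{r+1}=v_r+2^{-s_r-u_r}$. The integers $s_r+u_r$ are strictly increasing, so $\theta^\star=\lim_rv_r$ is finite.

For $i=s_r+j$ with $1\le j\le k_r$,

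$$2^i|x_i-\theta^\star|\le(z_j+2^{j-u_r})\mathbf 1\{j<u_r\}+\sum_{r'>r}2^{-u_{r'}}.$$

By (c), $E\min\{1,2^i|x_i-\theta^\star|\}\le4\cdot2^{-r}$. Hence $T_i\to0$ in probability, and the constructed run satisfies Assumption 3.2.

It follows that $D_{s_{r+1}}$ contains $\theta^\star$ with probability at least $1-\alpha-o(1)$. By (a), it contains $v_r$ with probability at least $g_0$. By (b), with probability at least $1-2^{-r}$,

$$2^{s_{r+1}}(\theta^\star-v_r)\ge2^{k_r-u_r}\ge2^{2^r}.$$

Therefore $\operatorname{diam}(D_{s_{r+1}})/a_{s_{r+1}}\ge2^{2^r}$ with probability at least $g_0-\alpha-o(1)$. ∎

### B.4 Proof of Theorem 4.3

Fix $0<t_1<t_2<t$ and $\delta\in(0,1]$, and write $y_i=\psi(t_i)$. There is a constant $L$ such that $\log(1+r)\le L\psi(r)$ for all $r\ge t$. By Lemma B.2, the event $\hat q_k>t$ implies

$$\psi(t)\le c_k^\delta+\eta\{B_k^\delta+bL\psi(t)\}.$$

When $\eta bL>1$, this holds simply because $c_k^\delta+\eta B_k^\delta\ge0$. The term in braces is tight and free of $\eta$, and $\psi(t)>y_2$. It thus suffices to bound $P(c_k^\delta\ge y_2)$.

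Let $\Phi_m^*(M)$ be as in Lemma A.2, for the inputs $\psi(T_i^*+\delta A_i^*)$. Monotonicity, Lemma B.1 and the portmanteau theorem give

$$\limsup_{k\in\mathcal K_\eta}P(c_k^\delta\ge y_2)\le\tau(M)+P(\Phi_m^*(M)\ge y_2).\tag{B.2}$$

Define $\Sigma_0=0$ and

$$\Sigma_l=\sum_{i=-l}^{-1}\big(\mathbf 1\{T_i^*+\delta A_i^*>t_1\}-\alpha\big).$$

From a state at least $y_1$, an input $y$ changes the tracker by at most $\eta(\mathbf 1\{y>y_1\}-\alpha)$. Splitting at the last visit below $y_1$, if there is one, gives

$$\Phi_m^*(M)\le\max\Big\{M+\eta\Sigma_m,\ y_1+\eta+\eta\sup_{l\ge0}\Sigma_l\Big\}.$$

Let $\mathcal E_\delta=\{P(T_0^*+\delta A_0^*>t_1\mid\mathcal I)<\alpha\}$. On this event, Birkhoff's theorem gives $\Sigma_m\to-\infty$, and hence $\sup_l\Sigma_l<\infty$. The sums $\Sigma_l$ do not depend on $\eta$. Letting $m\to\infty$, then $M\to\infty$, and then $\eta\downarrow0$ in (B.2) leaves the bound $P(\mathcal E_\delta^c)$.

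As $\delta\downarrow0$, the conditional probability that defines $\mathcal E_\delta$ decreases to $P(T_0^*\ge t_1\mid\mathcal I)$. This is less than $\alpha$ on $\{Q<t_1\}$. Thus $\lim_{\delta\downarrow0}P(\mathcal E_\delta^c)\le P(Q\ge t_1)$. Let $t_1\uparrow t$. ∎

### B.5 Proofs of Corollary 4.4 and Proposition 4.5

**• Corollary 4.4.** Set $S_j=1$ for $j<0$. By continuous mapping, the new normalizer satisfies Assumption 3.2. Its limit is a factor of $(T^*,A^*)$ and is therefore ergodic. For a constant $\kappa_w>0$, the ratio $S_k^{(w)}/a_k$ converges in law to $\kappa_wG_w$, where

$$G_w=\exp\Big\{E\log A_0^*-\frac1w\sum_{0\le i<w}\log A_{-i}^*\Big\}.$$

The new statistic has limit $Z/(\kappa_wG_w)$. By the ergodic theorem, $G_w\to1$ almost surely as $w\to\infty$.

Let $z_i=q+i\epsilon/3$. Choose $w$ so that $P(Z/G_w>z_1)<\alpha$ and $P(z_2G_w\ge z_3)\le\epsilon/2$. The new value of $Q$ is at most $z_1/\kappa_w$. By Theorem 4.3, $\limsup_{k\in\mathcal K}P(\hat q_k>z_2/\kappa_w)\le\epsilon/2$ for small $\eta$. The radius is $\hat q_kS_k^{(w)}$, so a union bound finishes the proof. ∎

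**• Proposition 4.5.** Suppose the radius bound always holds. Given $a_0,\dots,a_s$ and an integer $m\ge1$, continue the sequence by halving, and call the result $a'$. Under $a'$, the event $\mathcal E_k=\{D_k\not\subset B(x_k,1.5qa_k')\}$ has probability tending to zero.

For $k>s+m$, modify $a'$ by setting $a''_{k-i}=2^{1-i/m}a'_{k-i}$ for $0\le i<m$. The likelihood ratio of $x_0,\dots,x_k$ is integrable, and its law under $a'$ does not depend on $k$. By uniform integrability, $\mathcal E_k$ has probability at most $1/m$ under $a''$ for some large $k$. The coverage at that $k$ is then at most $P(|\xi_0|\le0.75q)+1/m$.

Keep $a''$ up to $k$ and repeat with $m+1$. The resulting sequence has ratios tending to $1/2$, and the lower limit of its coverage is less than $1-\alpha$. ∎

### B.6 Proofs for Section 5

**• Proposition 5.1.** If $f_n\to f$ in $M_1$, then the $f_n$ are uniformly bounded and $f_n(1)\to f(1)$. Moreover, $f_n(r_n)\to f(r)$ whenever $r_n\to r$ and $f$ is continuous at $r$ (Whitt, 2002, Chapter 12). By Skorokhod's representation, we may assume $X_n\to X$ almost surely.

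The process $X$ has at most countably many fixed discontinuities. Choose $r_0\in(0,1)$ so that none of the points $r_i=r_0\lambda^{-i}$, $i\ge0$, is among them, and take $n=\lceil n_k/r_0\rceil$. Then $n_{k-i}/n\to r_i$ and $b_n/a_{k-i}\to r_i^H$. Jointly over finitely many $i$, bounded convergence gives

$$\frac{x_{k-i}-\theta^\star}{a_{k-i}}\xrightarrow{d}Z_i:=r_i^{H-1}X(r_i),\qquad\frac{S_{k-i}^2}{a_{k-i}^2}\xrightarrow{d}r_i^{2H-3}\int_0^{r_i}\Big(X(s)-\frac s{r_i}X(r_i)\Big)^2ds,$$

where $S_k$ is taken before the replacement of zeros. Each $Z_i$ has the law of $X(1)$, because $(\hat\theta_n-\theta^\star)/b_n=X_n(1)$.

It remains to show that the integral is almost surely positive. By stationarity, it suffices to treat $i=0$. If that integral vanishes, then $X(s)=sX(r_0)/r_0$ on $[0,r_0]$, so $Z_i\to0$ as $i\to\infty$. By Fatou's lemma, this event has probability at most $P(|X(1)|\le\epsilon)$ for every $\epsilon>0$. It is therefore null, and continuous mapping gives Assumption 3.2. ∎

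**• Corollary 5.2.** Apply Skorokhod's representation to the noise, and work in an eigendirection of $\Lambda$ with eigenvalue $\mu$. Let $\Delta_i$ be the error and $\Xi_m$ the partial sum of the noise in this direction. Put $\gamma_0=\gamma$, and define

$$\mu_i=\mu-(\gamma_i^{-1}-\gamma_{i-1}^{-1}),\qquad R_m=\sum_{i=1}^m\mu_i\Delta_{i-1}.$$

Summing the recursion after division by $\gamma_i$ gives $\Delta_m/\gamma_m=\Delta_0/\gamma_0+\Xi_m-R_m$. Hence

$$R_{m+1}=(1-\mu_{m+1}\gamma_m)R_m+\mu_{m+1}\gamma_m(\Xi_m+\Delta_0/\gamma_0).$$

Beyond a fixed index $i_0$, the numbers $\mu_i\ge\mu/2$ increase to $\mu$, and this recursion is a convex combination. Terms with a fixed index are $o(nb_n)$, since $nb_n\to\infty$ and $X(0)=0$. Thus $\max_{m\le n}|R_m|=O(nb_n)$.

For each $\epsilon>0$, indices below $m-\epsilon n$ carry total weight at most $\exp(-c\epsilon n^{1-\beta})$ in $R_m$, for some $c>0$. If $m/n\to r>0$ and $X$ is continuous at $r$, then $R_m/(nb_n)$ therefore converges to the corresponding coordinate of $X(r)$.

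For $i_1\ge i_0$, Abel summation gives

$$\Big|\sum_{i_1<i\le m}(\mu/\mu_i-1)(R_i-R_{i-1})\Big|\le2(\mu/\mu_{i_1}-1)\max_{i\le m}|R_i|.$$

Letting $i_1\to\infty$ shows that $\mu\sum_{i<m}\Delta_i-R_m=o(nb_n)$, uniformly in $m\le n$.

Combining the eigendirections, the normalized partial sums of $v^\top(u_i-u^\star)$ are uniformly bounded. They converge to $v^\top\Lambda^{-1}X(r)$ along any times tending to a continuity point $r>0$ of $X$. Regular variation also shows that $X(r)$ has the law of $r^{1-H}X(1)$ when $r$ is not a fixed discontinuity. These are the only facts used in the proof of Proposition 5.1. ∎

**• Proposition 5.3.** Define

$$\Pi_n=\prod_{n^\circ<i\le n}(1-\mu/i),\qquad v_n=\sum_{n^\circ<i\le n}(i\Pi_i)^{-\nu},\qquad b_n=\Pi_nv_n^{1/\nu}.$$

Let $\mathsf L$ be a Lévy process with $\mathsf L(1)$ distributed as $\xi_n$, and let $e_0$ be the initial error. Solving the recursion shows that the error sequence has the joint law of $\Pi_n\{e_0+\mathsf L(v_n)\}$.

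We have $\Pi_n\sim cn^{-\mu}$ for some $c>0$. Put $\kappa=\nu(\mu-1)+1$. Then $v_n$ is asymptotic to a positive multiple of $n^\kappa$, $\log n$ or $1$, according as $\kappa$ is positive, zero or negative. This gives the three rates.

The numbers $v_{n_k}^{-1/\nu}$ converge, and $v_{n_{k+i}}/v_{n_k}\to\lambda^{i\kappa_+}$. By self-similarity and stochastic continuity of $\mathsf L$, the sequence $(x_k-\theta^\star)/a_k$ converges locally. Its tails are uniformly $O(1/t)$.

For $k\ge1$, the variable $(x_k-x_{k-1})/a_k$ is a shifted symmetric stable variable. Its scale is at least a constant multiple of $(\Pi_{n_{k-1}}-\Pi_{n_k})v_{n_{k-1}}^{1/\nu}/a_k$, which is positive and tends to $(\lambda^\mu-1)\lambda^{-\kappa_+/\nu}>0$. Its densities are therefore uniformly bounded, and $P(A_k>t)=O(1/t)$ uniformly in $k$. Continuous mapping gives Assumption 3.2. Finally, $P(T_k+A_k>t)=O(t^{-1/2})$ uniformly in $k$, which gives (6). ∎

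## Appendix C: Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1

Write $W_k=\psi(T_k+A_k)$. Since $F(c,y)\le\max\{c,y\}-\eta\alpha$,

$$c_k^1\le\max\Big\{c_0,\ \max_{1\le i\le k}(W_{k-i}-\eta\alpha i)\Big\}.$$

Under (6) and for $M>c_0$, a union bound gives $P(c_k^1>M)\le C\sum_{i\ge1}(M+\eta\alpha i)^{-1-\epsilon}$. This proves the second assertion.

For the first, let $W_k'=W_k+\zeta_k$, where the $\zeta_k$ are i.i.d. standard exponential variables independent of the run. This sequence converges locally. Its tracker from $c_0$ satisfies $c_k'\ge c_k^1$. Put

$$e_k=E\phi(W_k'-c_k')-\alpha.$$

Lemma A.3 gives $\limsup_ke_k\le0$, and Lemma A.1 bounds the partial sums of $e_k$ from below. Hence the Cesàro means of $|e_k|$ tend to zero, and so do those of $\sum_{i\le k}2^{-i}|e_{k-i}|$. A bounded nonnegative sequence with vanishing Cesàro means tends to zero along a set of density one. We thus obtain a set $\mathcal K$ of density one along which $e_{k-i}\to0$ for every fixed $i$.

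Consider any subsequence along which $e_k\to0$. Fix $M\ge\eta$ and $m\ge1$. Let $c'_{k,m}=\Phi_m(\underline c;W'_{k-m},\dots,W'_{k-1})\le c_k'$, and define

$$\mathcal G=\{c'_{k,m}\le M,\ W_k\le M,\ c_k'\ge M+2\eta\}.$$

This event does not involve $\zeta_k$. On $\mathcal G$, given all other variables, the probability that $W_k'\in[M+\eta,M+2\eta]$ is at least $\kappa=\eta e^{-M-2\eta}$. When both events occur, $\phi(W_k'-c'_{k,m})=1$ and $\phi(W_k'-c_k')=0$. The first of these quantities is always at least the second. Therefore

$$\kappa P(\mathcal G)\le E\phi(W_k'-c'_{k,m})-E\phi(W_k'-c_k')\longrightarrow\pi_m(\underline c)-\alpha,$$

where $\pi_m$ refers to the stationary limit $W'^*$. By Lemma A.2(c) and the portmanteau theorem, along the subsequence,

$$\limsup_kP(c_k'\ge M+2\eta)\le\frac{\pi_m(\underline c)-\alpha}{\kappa}+\frac2\alpha P(W_0'^*>M-\eta).$$

Let $m\to\infty$ and use Lemma A.2(b). The remaining bound does not depend on the subsequence, and it vanishes as $M\to\infty$. Applying it to each shift of $\mathcal K$ proves the lemma. ∎

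### C.2 Proof of Lemma B.2

Almost surely, there are $C\ge1$ and $h>0$ such that $a_k\le Ce^{-h(k-j)}a_j$ for all $j\le k$. Define

$$s=\frac{\rho(\vartheta,\theta^\star)}{\delta a_k},\qquad L=\big\lceil h^{-1}\log\{C(e+s)\}\big\rceil,\qquad b=1+\frac{1+\log C}{h}.$$

Then $L\le b\log(e+s)$. For $j\le k-L$, we have $\rho(\vartheta,\theta^\star)\le\delta a_j$, so the triangle inequality gives $Y_j(\vartheta)\le Y_j^\delta$. By monotonicity, $c_j(\vartheta)\le c_j^\delta$ at $j=(k-L)_+$. Each later step increases the difference by at most $\eta$. For $\vartheta\in C_k^+$, this yields

$$\psi(r)\le c_k(\vartheta)+\eta\le c_k^\delta+\eta+\eta b\log(e+s).$$

The triangle inequality also gives $s\le(r+T_k)/(\delta A_k)$. Hence

$$\log(e+s)\le\log(1+r)+\log\Big(e+\frac{1+T_k}{\delta A_k}\Big).$$

The lemma follows with $B_k^\delta=1+b\log\{e+(1+T_k)/(\delta A_k)\}$, which is tight by Assumption 3.2. ∎

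### C.3 Proof of Lemma B.3

A *string* here is a finitely valued random vector of deterministic length with nonnegative entries. Concatenated strings are always independent. We use three definitions.

- A string is *$\delta$-quiet* if each entry is nonzero with probability at most $\delta$.
- A *sawtooth* of period $\ell$ is the stationary sequence $2^{(j+J)\bmod\ell}$, where the phase $J$ is uniform modulo $\ell$. The *probe* $\mathsf P_{\ell,m}$ is a sawtooth of length $2m$ whose first $V$ entries are replaced by zeros. Here $V$ is uniform on $\{1,\dots,m\}$ and independent of $J$.
- A string $\omega$ is *$(\ell,m_0)$-good* if $Eg(\omega\,\sigma\,\mathsf P_{\ell,m})\ge g_0$ for every $m\ge m_0$ and every $(1/m_0)$-quiet string $\sigma$, including the empty one.

Goodness is preserved by increasing $m_0$, and by appending a $(1/m_0)$-quiet string.

**• Step 1: For every $\omega$ and $\ell$, some extension $\omega\sigma$ is $(\ell,m_0)$-good for some $m_0$.**

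Suppose not. We build two sequences that both begin with $\omega$. At each later time exactly one of them is *active*, meaning that it follows a sawtooth of period $\ell$. Initially the first sequence is active.

In round $r=1,2,\dots$, the inactive sequence built so far is an extension of $\omega$, so it is not $(\ell,r)$-good. Append to it a $(1/r)$-quiet string and a probe $\mathsf P_{\ell,m}$, with $m\ge r$, that witness this failure. Let the other sequence continue its sawtooth until the sawtooth of the probe begins, and be zero for the rest of the round. At that time the two sequences exchange roles. Finally, select one of the two sequences by an independent fair coin.

Consider a window of length $w$ that lies after the start of round $r$. Outside an event of probability at most $2w/r$, it contains no exchange of roles, and the inactive sequence vanishes on it. The exchange times are independent of the phases. The selected sequence therefore converges locally to the equal mixture of the zero sequence and the sawtooth.

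At the end of every round, however, the selected sequence has $Eg\le(1+g_0)/2<1-\alpha$. This contradicts the hypothesis on $g$.

**• Step 2: The extension in Step 1 can be made $\delta$-quiet for any $\delta>0$.**

Take an integer $n\ge1/\delta$. Construct strings $\sigma_1,\dots,\sigma_n$ in turn so that each $\omega\sigma_i$ is good for $\ell$, and $\sigma_i$ begins with zeros covering the whole length of $\sigma_{i-1}$. This is possible by applying Step 1 to $\omega$ followed by those zeros. Pad the strings with zeros to a common length, and let $\sigma$ be one of them chosen uniformly.

Their nonzero entries occupy disjoint positions, so $\sigma$ is $(1/n)$-quiet. By averaging, $\omega\sigma$ is good for $\ell$ with the largest of the $n$ thresholds.

**• Step 3: Mix probes of very different periods.**

Start with $m_0=N$ and the empty string $\omega_0$. For $i=1,\dots,N$, set $\ell_i=2Nm_{i-1}$. By Step 2, append a $(1/m_{i-1})$-quiet string to $\omega_{i-1}$ to obtain an $(\ell_i,m_i)$-good string $\omega_i$, with $m_i\ge\ell_i$. Then $\omega_N$ is $(1/N)$-quiet, and it is $(\ell_i,m_i)$-good for every $i$.

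Choose $I$ uniformly from $\{1,\dots,N\}$. Let $z$ consist of $\omega_N$, then $2m_N-2m_I$ zeros, and then $\mathsf P_{\ell_I,m_I}$. Its length $k$ is deterministic, and $Eg(z)\ge g_0$.

Put $u=k-\log_2z_k$. The last $m_I\ge\ell_I$ entries follow the sawtooth, so $z_j=2^{j-u}$ for $u\le j\le k$. This proves (a). Given $I$, the variable $k-u$ is uniform on $\{0,\dots,\ell_I-1\}$, and $\ell_I\ge2N^2$. This proves (b) and the first bound in (c).

For positions in $\omega_N$, the second bound in (c) follows from quietness. For a later position $j$, let $i^*$ be the least $i\ge1$ with $k-j<2m_i$. There are three cases.

- If $I<i^*$, then $z_j=0$.
- The case $I=i^*$ has probability $1/N$.
- If $I>i^*$, then $P(j<u\mid I)\le(k-j)/\ell_I\le2m_{I-1}/\ell_I=1/N$.

Hence $P(j<u,\ z_j\ne0)\le2/N$. ∎
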